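# A SUBCUBIC STRONGLY POLYNOMIAL ALGORITHM FOR WEIGHTED MATCHING IN GENERAL GRAPHS

Claude

*Autonomous unpublished manuscript*

A randomized strongly polynomial algorithm is given for the minimum cost perfect matching problem in a graph with $n$ nodes and arbitrary real costs. The graph need not be bipartite. The answer is always correct, and for every fixed $\varepsilon>0$ the expected number of arithmetic operations is $O(n^{5/2+\varepsilon})$. For dense graphs the best earlier bound independent of the costs was $O(n^3)$. Nothing is gained for graphs with at most $n^{3/2}$ edges.

## 1. Introduction

Tardos [19] solved the minimum cost circulation problem in strongly polynomial time by reducing it to a sequence of problems with small integer costs. Through the work of Anstee [1] she obtained the same for $b$-matchings. In her reduction a rounded problem may settle only one edge, so many of them are needed. Rounded problems can now be solved very quickly. This raises the question of whether arbitrary costs can be handled for about the price of a single rounded problem.

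For perfect matchings in a graph with $n$ nodes and $m$ edges the gap is an old one. With polynomially bounded integer costs, Gabow and Tarjan [13] need $m\sqrt n$ steps, up to logarithmic factors. With arbitrary costs, the bound for dense graphs has stood at $O(n^3)$ since Gabow [10] and Lawler [16]. We close this gap for dense graphs, up to a factor $n^\varepsilon$.

**Theorem 1.1.** *For every fixed $\varepsilon>0$ there is a randomized strongly polynomial algorithm that finds a minimum cost perfect matching in a simple graph with $n$ nodes and real costs, or reports that there is none. It never errs, and its expected number of operations is $O(n^{5/2+\varepsilon})$.*

The model of computation is that of [19], with random bits added. The costs are only added, subtracted, compared, and multiplied or divided by polynomially bounded integers. Thus they may come from any subfield of the reals.

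As in [19], we repeatedly round the costs and learn more about the dual solution. The new point is that most rounded problems can be solved on much sparser graphs. Each node keeps a few short random walks of nearly tight edges. The alternating costs of these walks give prices, and the dense part of the graph is replaced by complete bipartite graphs in which an edge costs the sum of two prices. Only slightly more than $n$ walks are ever destroyed, and a substitute of size about $nD$ stays accurate until $D$ destructions or similar events have occurred.

## 2. Preliminaries

Let $G=(V,E)$ be a graph with costs $c\in\mathbf R^E$. A *$v$-matching* is a perfect matching of $G-v$. The graph is *critical* if it has a $v$-matching for every node $v$. In this case $\mu(v)$ denotes the minimum cost of a $v$-matching.

A vector $\lambda\in\mathbf R^V$ is called a *potential*. Its *error* is
$$\operatorname{err}(\lambda)=\max(\lambda-\mu)-\min(\lambda-\mu),$$
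and it is *exact* if its error is zero. Our algorithm will compute an exact potential of a critical graph.

Put $t_\lambda(uv)=c(uv)+\lambda(u)+\lambda(v)$. The *$\alpha$-components* of $t_\lambda$ are the components of the graph formed by the edges with $t_\lambda\le\alpha$. Let $d_\lambda(u,v)$ be the least $\alpha$ for which $u$ and $v$ lie in one $\alpha$-component. We write $t=t_\mu$ and $d=d_\mu$. The $\alpha$-components of $t$, for all $\alpha$, are called *blossoms*. They include $V$ and the single nodes.

Edmonds' algorithm [8] certifies a perfect matching by dual variables and a laminar family of odd sets, each built on an odd circuit of tight edges. We call a matching with such a certificate a *structured optimum*. The following facts are known. A search of Edmonds' algorithm takes $O(m+n\log n)$ operations (Gabow [11]), and $\tilde O$ hides powers of $\log n$.

**(A)** Suppose that $2k$ nodes, with their edges, are added to a graph with a given structured optimum, and the new graph has a perfect matching. Then $k$ searches give a structured optimum of the new graph.

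**(B)** If one node is added and the new graph $G$ is critical, one search shrinks $G$ to a single odd set. It yields a potential $\lambda$, a laminar family $\mathcal B$ containing $V$ and the single nodes, and numbers $h(B)$ for the members with more than one node. These numbers are non-decreasing under inclusion and have two properties.

- For every edge, $t_\lambda(uv)\ge h(B_{uv})$, where $B_{uv}$ is the smallest member containing $u$ and $v$.
- The children of each $B$ in $\mathcal B$ are joined into an odd circuit by edges with $t_\lambda=h(B)$.

**(C)** The existence of a perfect matching can be decided in $O(m\sqrt n)$ steps [17]. If one exists and the costs are integers of size $n^{O(1)}$, the algorithm of [13] takes $\tilde O(m\sqrt n)$ steps. It ends with a structured optimum for costs that differ from the given ones by at most 2 on each edge.

The description of blossoms by $\mu$ in the next two lemmas is also known (see [5], [12]).

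**Lemma 2.1.** *In a critical graph all blossoms are odd. Every node $v$ has an optimal $v$-matching $M_v$ on which $t=d$ and which has $(|B|-1)/2$ edges inside each blossom $B$. Every partition $M$ of $V-v$ into pairs satisfies $d(M)\ge d(M_v)$.*

**Proof.** Take $\lambda,\mathcal B,h$ from (B). Each $B$ is connected by edges with $t_\lambda\le h(B)$, and every edge leaving a child of $B$ has $t_\lambda\ge h(B)$. Hence $d_\lambda(u,v)=h(B_{uv})$.

Using the odd circuits from the top down, we get a $v$-matching $M_v$ of circuit edges with $(|B|-1)/2$ edges in every $B\in\mathcal B$. Let $B^+$ be the parent of $B$, and let $M[B]$ be the set of pairs of $M$ inside $B$. Then
$$d_\lambda(M)=h(V)|M|-\sum_{B\ne V,\ |B|>1}\bigl(h(B^+)-h(B)\bigr)\,|M[B]|.$$
So $d_\lambda(M)\ge d_\lambda(M_v)$, and the latter value does not depend on $v$.

For a $v$-matching $M$ we have $c(M)+\lambda(V)-\lambda(v)=t_\lambda(M)\ge d_\lambda(M)$, with equality for $M_v$. Thus $M_v$ is optimal and $\lambda-\mu$ is constant. In particular all blossoms belong to $\mathcal B$. ∎

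Let $U\subseteq V$ be partitioned into sets $S$, each with a potential $\lambda_S\in\mathbf R^S$. The *contraction* of a set of edges has the sets $S$ as its nodes. An edge $uv$ joining two different sets $S,S'$ gets the cost $c(uv)+\lambda_S(u)+\lambda_{S'}(v)$, and other edges are ignored.

The *lift* of a potential $\hat\lambda$ of the contraction is $v\mapsto\lambda_S(v)+\hat\lambda(S)$, where $v\in S$. Conversely, a potential $\lambda$ on $U$ is used in the contraction as $\hat\lambda(S)=\lambda(v)-\lambda_S(v)$, for some chosen $v\in S$.

**Lemma 2.2.** *Every blossom induces a critical graph, for which the restriction of $\mu$ is exact. Let a blossom $U$ be partitioned into blossoms $S$ with exact potentials $\lambda_S$. Then the contraction of $E$ is critical. The potential $\hat\mu(S)=\mu(v)-\lambda_S(v)$, $v\in S$, is exact for it and reproduces the values of $t$ and $d$. Hence every potential of the contraction has the same error as its lift.*

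**Proof.** The previous proof shows that any graph with a structure as in (B) is critical and that its $\lambda$ is exact. We may take $\lambda=\mu$. The members of $\mathcal B$ inside a blossom give such a structure for the induced graph. The members lying between the sets $S$ and $U$ give one for the contraction, with potential $\hat\mu$. ∎

A graph is in *product form* if it is given by $a$ ordinary edges and some *blocks*. A block has left and right *entries*, each consisting of a node and a price. It stands for one edge for every left and right entry at different nodes. The cost of this edge is the sum of the two prices. Let $b$, with $n\le b\le n^{O(1)}$, bound the total number of entries.

A block can be simulated by a Beneš network [3]. This is an acyclic digraph with $K$ inputs, $K$ outputs and size $O(K\log K)$, in which any inputs can be linked to any equally many outputs by node-disjoint paths. Replace each of its nodes $x$ by an edge $x^-x^+$, and each arc $xx'$ by an edge $x^+x'^-$, all of cost zero. Join the node of each left entry to $x^-$ for an input $x$ of its own, at the price of the entry. Join the right entries to the nodes $x^+$ of the outputs in the same way.

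A matching covering the network uses equally many left and right entries, and every such choice is possible. So this *expanded graph* has the same values $\mu$ at the original nodes. It has $\tilde O(b)$ nodes and $\tilde O(a+b)$ edges.

**Lemma 2.3.** *For a graph in product form with integer costs and prices of size $n^{O(1)}$, one can test whether it is critical, and if so compute $\mu$, in $\tilde O((a+b)\sqrt b)$ steps.*

**Proof.** Let the expanded graph have $n'$ nodes, and multiply its costs by $4n'$. Delete an original node $v_0$ and apply (C). If there is no perfect matching, the given graph is not critical. Otherwise put $v_0$ back, with additional edges of prohibitive cost to all nodes. The result is critical, so (B) gives its values $\mu$ to within $n'$. They are multiples of $4n'$, so we get them exactly. The given graph is critical if and only if no original node has a prohibitive value. ∎

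The next lemma is our form of the rounding step of [19]. It does not require the error of the given potential to be known.

**Lemma 2.4.** *Let a critical graph with at most $n$ nodes, $n\ge3$, be given in product form, and let $\lambda$ be any potential. In $\tilde O((a+b)\sqrt b+bn)$ operations one can find a potential $\lambda'$ and a number $\sigma$ with*
$$\operatorname{err}(\lambda')\le\sigma\le\operatorname{err}(\lambda)/n^4 .$$

**Proof.** In $\tilde O(a+bn)$ operations compute $d_\lambda$ and the values $\alpha_1\le\alpha_2\le\cdots$ of $t_\lambda$ on a minimum spanning tree. Put $s=t_\lambda-d_\lambda\ge0$ and $g_i=\alpha_{i+1}-\alpha_i$. For a $v$-matching $M$ define
$$k_i(M)=i/2-|\{e\in M: d_\lambda(e)\le\alpha_i\}|,\qquad F(M)=s(M)+\sum_i g_ik_i(M).$$
Since $d_\lambda(e)=\alpha_1+\sum(g_i:\alpha_i<d_\lambda(e))$, we have
$$c(M)+\lambda(V)-\lambda(v)=\tfrac12\sum_i\alpha_i+F(M).\tag{1}$$
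If $g_i>0$ and all $\alpha_i$-components are odd, then $k_i(M)$ is a non-negative integer. It is zero exactly when every such component $B$ contains $(|B|-1)/2$ edges of $M$.

First we split the blocks. Order the nodes so that all $\alpha$-components are intervals. Then $d_\lambda(u,v)$ is the largest value of $d_\lambda$ on consecutive nodes between $u$ and $v$. By repeatedly bisecting this order, split every block into blocks whose left and right entries lie on opposite sides of a point. In such a block $d_\lambda(u,v)=\max(f(u),f(v))$, where $f$ is the largest consecutive value met in going from a node across that point. Sort the entries by $f$ and bisect repeatedly again.

Each entry now occurs $O(\log^2n)$ times, and in each block $d_\lambda$ depends on one side only. So $s$ is the sum of a number attached to the left entry and a number attached to the right entry. As $s\ge0$, we can shift a constant between the sides to make all these numbers non-negative. We call them *pieces*. An ordinary edge $e$ has the single piece $s(e)$. The pieces and the $g_i$ are the *coefficients* of $F$.

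Suppose the non-zero coefficients are replaced by other non-negative numbers, giving $s'$, $g_i'$ and $F'$. The costs
$$c'(e)=s'(e)+\sum(g'_i:\alpha_i<d_\lambda(e))$$
are in product form, and $c'(M)-F'(M)$ is a known constant, independent of $v$ and $M$.

Call $x\ge0$ *admissible* if both of the following hold.

- All $\alpha_i$-components are odd whenever $g_i>x$.
- Every $v$ has a $v$-matching for which all terms of $F$ with coefficient greater than $x$ vanish.

Lemma 2.3 tests the second condition if we replace the coefficients greater than $x$ by 1 and the others by 0. Admissibility is monotone in $x$, and the least admissible $x$ is zero or a coefficient. We find it by binary search.

We claim that $x\le2\operatorname{err}(\lambda)$. Shift $\lambda$ so that $0\le t_\lambda-t\le2\operatorname{err}(\lambda)$. Then $s\le2\operatorname{err}(\lambda)$ on $M_v$. If $g_i>2\operatorname{err}(\lambda)$, the $\alpha_i$-components of $t_\lambda$ and of $t$ coincide. By Lemma 2.1 they are odd and $k_i(M_v)=0$. Thus $2\operatorname{err}(\lambda)$ is admissible.

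If $x=0$, then $\min F=0$ for every $v$. By (1), $\lambda$ is exact, and we return it with $\sigma=0$.

Otherwise, cut down all coefficients exceeding $2n^2x$ to this value. The terms with coefficient at most $x$ have total absolute value at most $n^2x/2$. The other terms are non-negative integer multiples of their coefficients. So both $F$ and $F'$ exceed $n^2x$ if a term that was cut down does not vanish. By admissibility both minima are at most $n^2x/2$. Hence $\min F=\min F'$ for every $v$, and by (1) this minimum is $\mu(v)-\lambda(v)$ plus a constant.

Round the costs and prices of $c'$ down to multiples of $x/(2n^5)$. The multipliers are at most $4n^8$, so each is found by $O(\log n)$ comparisons. The cost of a matching decreases by at most $\sigma=x/(2n^4)$. Compute the values $\mu'$ for the rounded costs by Lemma 2.3, and return $\lambda'=\lambda+\mu'$. ∎

## 3. Sparse substitutes

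Fix an integer $k\ge4$ and put
$$\gamma=\frac1{2k},\qquad L=8k+1,\qquad J=k-1,\qquad D_j=\lceil n^{1/2+j\gamma}\rceil\quad(0\le j<J).$$
Thus $D_{J-1}=\lceil n^{1-2\gamma}\rceil$. Constants, and the powers of $\log n$ in $\tilde O$, may depend on $k$. Let $G$ be a simple critical graph on $n\ge40L$ nodes.

The following objects are used in the analysis only. Let $t_0$ be the least $\alpha$ for which an $\alpha$-component of $t$ has more than $n/2$ nodes, and let $o$ be a node of that component. Put
$$y=t_0/2-\mu,\qquad \rho=d-t_0,\qquad \omega(v)=\max(0,\rho(v,o)),\qquad\omega(o)=0.$$
The *reduced cost* $r(uv)$ of an edge, whether it belongs to $G$ or to a block, is its cost minus $y(u)+y(v)$. On $E$ we have $r=t-t_0\ge\rho$. Also $\rho(u,v)\le\max(\omega(u),\omega(v))$. For $\theta>0$ define:

- $U_\theta=\{v:\omega(v)\le\theta\}$, a blossom with more than $n/2$ nodes;
- $\mathcal S_\theta$, the partition of $V$ into the components of the edges with $r\le-\theta$;
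- $H_\theta$, the set of edges inside $U_\theta$ with $|r|\le\theta$;
- $\deg_\theta(v)$, the number of classes of $\mathcal S_\theta$, other than that of $v$, which contain a neighbour of $v$ in $H_\theta$.

The classes of $\mathcal S_\theta$ are blossoms with at most $n/2$ nodes. As $\theta$ decreases, these classes merge, while $U_\theta$, $H_\theta$ and $\deg_\theta$ can only decrease.

### States

A *state* consists of a number $\delta>0$, a partition of $V$ into *parts* $S$ with potentials $\lambda_S$, a union $U$ of parts, a set $W$ of edges inside $U$, and a potential $\lambda$ on $U$. Contractions in a state are taken along the parts in $U$. The state is *correct* if

- all parts are blossoms and their potentials are exact;
- $U=U_\delta$, and the parts in $U$ are classes of $\mathcal S_\delta$;
- $H_\delta\subseteq W\subseteq H_{2\delta}$ and $\operatorname{err}(\lambda)\le\delta/5$.

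Given a potential $\lambda'$ on $U$ and a number $\sigma>0$, a *transition* forms a new state as follows. Define $\tilde t_0$ as $t_0$ was defined, using $t_{\lambda'}$ on $G[U]$ and the same bound $n/2$. Put $\tilde r=t_{\lambda'}-\tilde t_0$.

Choose $\delta'\in\{5\sigma,10\sigma,\dots,5n\sigma\}$ differing by more than $2\sigma$ from $|\tilde r(e)|$ for all edges $e$ of a minimum spanning tree for $\tilde r$. Each edge excludes at most one value, so this is possible.

Let $U'$ be the largest component of the edges with $\tilde r\le\delta'$. The new parts in $U'$ are the components of the edges with $\tilde r\le-\delta'$, and the parts outside $U'$ are kept. Let $W'$ consist of the edges of $W$ inside $U'$ with $|\tilde r|\le\delta'+2\sigma$. The new potential is $\lambda'$ restricted to $U'$.

If a new part is a union of several old parts, we contract $E$ along these old parts. We find an exact potential of the contraction by a recursive call of the whole algorithm, and give its lift to the new part.

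**Lemma 3.1.** *If the state is correct and $\operatorname{err}(\lambda')\le\sigma\le\delta/(20n)$, then the new state is correct and $\delta'\le\delta/4$.*

**Proof.** We have $|\tilde r-r|\le2\sigma$. By the choice of $\delta'$, the components for $\tilde r$ do not change while the threshold stays within $2\sigma$ of $\delta'$, or of $-\delta'$. So at these two thresholds they equal the components for $r$. The inclusions for $W'$ follow from $4\sigma\le\delta'\le\delta/4$. The new potentials of parts are exact by Lemma 2.2. ∎

The lemma also applies to the trivial state with $\delta=\infty$, $U=V$, $W=E$ and single nodes as parts.

The *degree* of $v\in U$ in a state is the number of other parts joined to $v$ by edges of $W$. In a correct state it lies between $\deg_\delta(v)$ and $\deg_{2\delta}(v)$. The node is *$j$-light* if its degree is less than $5D_j$, and *$j$-heavy* otherwise.

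### Labels

Here we combine ball growing [2] with the choice of first elements in random orders [4]. Random choices of this kind seldom change under deletions, as in [18].

Make $R=\lceil4n^\gamma\ln n\rceil$ independent *trials*. In each trial choose independent random linear orders $<_0,\dots,<_{L-1}$ of $V$. For $1\le\ell\le L$, the *label* of $(v,\ell)$ in a set of edges is a walk $v,v_1,\dots,v_\ell$ chosen as follows. The end $v_\ell$ is as early as possible in $<_0$. Subject to this, $v_1$ is as early as possible in $<_{\ell-1}$, then $v_2$ in $<_{\ell-2}$, and so on. Walks may repeat edges, and an isolated node has no labels. Every trial has its own labels; we omit the trial from the notation.

Let $z(v,\ell)$ be the end of the label, and define its *price* by
$$p(v,\ell)=c(vv_1)-c(v_1v_2)+\cdots\pm c(v_{\ell-1}v_\ell).$$
Deleting the first edge gives the label of $(v_1,\ell-1)$. So all labels in $W$ can be computed in $O(RLn^2)$ operations. A label is the first walk in a fixed linear order. Hence, if it is the same in two nested sets of edges, it is the same in every set between them.

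Let $B(v,\ell)$ be the set of ends of walks of length $\ell$ from $v$. For a neighbour $w$ of $v$ we have
$$B(v,\ell)\subseteq B(w,\ell+1)\subseteq B(v,\ell+2).\tag{2}$$
Call $(v,\ell)$ *settled* if $z(v,\ell)=z(v,\ell+2)$. By (2), every neighbour $w$ then has $z(w,\ell+1)=z(v,\ell)$.

Call $v$ *covered* if $z(v,\ell)=z(v,\ell+4)$ for some $\ell$ in some trial. By (2), $(v,\ell)$ is then settled, and so is $(w,\ell+1)$ for every neighbour $w$, with the same end.

### Events

Progress is measured by the following numbers, called *events*. They are counted with multiplicity, and only positive finite values are kept.

1. For each $(v,\ell)$ and each trial, every $\theta$ at which the label in $H_\theta$ changes or disappears.
2. For each $v$ and $j<J$, the number $\inf\{\theta:\deg_\theta(v)\ge5D_j\}$.
3. For each $v$, the number $\omega(v)$.
4. For each edge $e$ of a fixed minimum spanning tree for $r$, the number $-r(e)$.

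The events depend on $G$ and the orders, but not on the course of the algorithm. Put
$$N=4nRL(1+\ln n)^L+(J+2)n=\tilde O(n^{1+\gamma}).$$
Call the orders *good* if there are at most $N$ events, and in every $H_\theta$ every non-isolated node is covered.

**Lemma 3.2.** *The orders are good with probability at least $1/2$.*

**Proof.** In a fixed decreasing sequence of subsets of $V$, the first element in a random order takes at most $1+\ln n$ values on average. Apply this to $v_\ell$, then to $v_1$ for each value of $v_\ell$ that occurs, and so on. Each step uses a new independent order. So a label takes at most $(1+\ln n)^\ell$ values on average, and it never returns to an earlier value. By Markov's inequality there are more than $N$ events with probability at most $1/4$.

Let $v$ be non-isolated in $H_\theta$. The $2k$ ratios $|B(v,\ell+4)|/|B(v,\ell)|$, for $\ell=1,5,\dots,L-4$, have product at most $n$. One of them is at most $n^\gamma$, so a trial covers $v$ with probability at least $n^{-\gamma}$. All trials fail with probability at most $n^{-4}$. There are $n$ nodes and at most $n^2$ different sets $H_\theta$. ∎

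By the *changes* in a transition we mean the following: a label differs in $W$ and $W'$, a node of $U'$ becomes 0-light, a node leaves $U$, or the number of parts drops by one. These correspond to the four kinds of events. The inclusions for $W$ and the bounds on the degrees give at once:

**Lemma 3.3.** *A transition as in Lemma 3.1 has at most as many changes as there are events in $[\delta',2\delta]$.* ∎

### The substitute

Let a state and a level $j<J$ be given, and write $D=D_j$. Labels are taken in $W$, and light and heavy refer to $j$. Suppose that $v$ is heavy, $(v,\ell)$ is settled, and $vw\in W$ leads to another part. The *discrepancy* of $vw$ at $(v,\ell)$ is
$$c(vw)-p(v,\ell)-p(w,\ell+1).$$

For $\tau\ge0$ form a set $X$ of parts as follows. Put into $X$ the part of every heavy node $v$ that violates one of these conditions:

(i) $v$ is covered;

(ii) for every settled $(v,\ell)$, the edges whose discrepancy at $(v,\ell)$ lies in $[-\tau,\tau]$ lead to at least $3D$ parts.

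Then consider the graph on the parts formed by the edges having some discrepancy below $-\tau$. Add to $X$ the parts covered by a maximal matching of this graph.

Say that $\tau$ *passes* if $|X|\le6D$. Sort zero and the absolute values of all discrepancies. If the largest does not pass, the construction fails. Otherwise use binary search to find a passing $\tau$ in this list which is zero or whose predecessor does not pass.

The *substitute* $E'$ has the following edges. Here "cheapest" refers to the cost in the contraction.

- For every light node $v$, a cheapest edge of $W$ from $v$ to each other part that it is joined to.
- For every part in $X$, a cheapest edge of $W$ to each other part that it is joined to.
- For every trial, length $\ell$ and node $z$, a block. It has a left entry $(u,p(u,\ell))$ for every settled $(u,\ell)$ with end $z$. It has a right entry $(v,p(v,\ell+1))$ for every settled $(v,\ell+1)$ with end $z$. Only heavy nodes whose parts are not in $X$ are used.

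For $j=0$ we make one modification. The edges of a light node are chosen when it becomes light, and later states inherit them.

The substitute has $O(nD)$ ordinary edges and $\tilde O(n^{1+\gamma})$ entries. It is built in $\tilde O(n^{2+\gamma})$ operations.

**Lemma 3.4.** *Let the orders be good and the state correct. Suppose that $0<\theta\le\delta$ and that $[\theta,2\delta]$ contains at most $D$ events. Then the construction succeeds. In this state, and in every correct state reached from it by transitions, the contraction of $E'$ is critical, and the lift of its exact potential has error at most $10Ln\theta$.*

**Proof.** Call a part in $U$ *affected* if it is not a class of $\mathcal S_\theta$, or if one of its nodes has an event of the first three kinds in $[\theta,2\delta]$. At most $2D$ parts are affected. Put
$$q(v,\ell)=p(v,\ell)-y(v)+(-1)^\ell y(z(v,\ell)).$$
This is the alternating sum of $r$ along the label. The discrepancy of $vw$ at $(v,\ell)$ equals
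$$r(vw)-q(v,\ell)-q(w,\ell+1).\tag{3}$$
The reduced cost of an edge $uv$ of a block is $q(u,\ell)+q(v,\ell+1)$.

Let $w$ be a non-isolated node of an unaffected part. Its labels are the same in $W$ and in $H_\theta$. Hence, for all $\ell$ and all $u$ outside its part,
$$|q(w,\ell)|\le L\theta,\qquad\omega(w)\le\theta,\qquad\rho(u,w)>-\theta.\tag{4}$$

First we show that every $\tau\ge3L\theta$ passes. Let $v$ be a heavy node in an unaffected part. It is covered because the orders are good. As it has no event of the second kind in the interval, $\deg_\theta(v)\ge5D$. So edges of $H_\theta\subseteq W$ join $v$ to at least $3D$ other unaffected parts. By (3) and (4) their discrepancies lie in $[-3L\theta,3L\theta]$. Thus only affected parts violate (i) or (ii).

An edge between two unaffected parts has $r\ge\rho>-\theta$, so its discrepancies are at least $-3L\theta$. The maximal matching therefore has at most $2D$ edges, and $|X|\le6D$. It follows that the construction succeeds with some $\tau\le3L\theta$.

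Put $\eta=10L\theta$. We prove two claims.

(a) *For every edge $uv\in W$ between two parts, $E'$ has an edge between the same parts with reduced cost at most $r(uv)+\eta$.*

Between two given parts, the cost in the contraction differs from $r$ by a constant. So the claim holds if an end is light or lies in a part of $X$. Inherited edges serve equally well, because they were chosen from more edges and for finer parts.

Otherwise $u$ is covered. So some block has entries for $(u,\ell)$ and $(v,\ell+1)$. By the maximality of the matching, the discrepancy of $uv$ at $(u,\ell)$ is at least $-\tau$. The edge of the block therefore costs at most $c(uv)+\tau$.

(b) *Every edge $uv$ of $E'$ has reduced cost at least $\rho(u,v)-\eta$.*

This is clear for ordinary edges. Let $(u,\ell)$ give an entry of a block. By (ii), some edge $uw$ with discrepancy at most $\tau$ at $(u,\ell)$ leads to an unaffected part. If $\omega(u)>\theta$, then $\rho(u,w)=\omega(u)$, since $\omega(w)\le\theta$. If not, then $\rho(u,w)>-\theta\ge\omega(u)-2\theta$. In both cases $r(uw)\ge\omega(u)-2\theta$. Now (3) and (4) give
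$$q(u,\ell)\ge\omega(u)-2\theta-L\theta-\tau\ge\omega(u)-\eta/2.$$
Adding this inequality for the two entries of an edge proves (b).

Finally, consider this state or a later correct one, and a part $S$ in its set $U$. By Lemmas 2.1 and 2.2, the contraction of $E$ has an optimal $S$-matching $M_S$ on which $r=\rho$. Its edges join different parts of the original state, so they satisfy $-\delta<r\le\delta$ and belong to the original $W$. By (a), the contraction of $E'$ has an $S$-matching of reduced cost at most $r(M_S)+n\eta/2$.

By (b) and the inequality in Lemma 2.1, each of its $S$-matchings $M$ satisfies
$$r(M)\ge\rho(M)-n\eta/2\ge r(M_S)-n\eta/2.$$
Cost and reduced cost differ by the same amount for all $S$-matchings. So the values $\mu$ of the two contractions differ by at most $n\eta/2$ at every node. Lemma 2.2 completes the proof. ∎

## 4. The algorithm

In outline, a call of level $j$ tries to get past $D_j$ events. It builds its substitute once. Then it repeatedly asks level $j-1$ for better potentials and improves them by rounding in its own substitute. Level 0 solves its substitute exactly, and level $J$ uses the true graph. A call below level $J$ cannot tell when its substitute has ceased to be accurate. It therefore reports all the potentials it finds, and its states are discarded when it returns.

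A potential $\lambda'$ on $U$ is *extended* to the set $U^0\supseteq U$ of an earlier state as follows. Partition $U^0$ into $U$, with potential $\lambda'$, and the parts in $U^0-U$. Find an exact potential of this contraction of $E$ by a recursive call, and lift it.

In a correct state the extension has error at most $2\operatorname{err}(\lambda')$. Indeed, shift $\lambda'$ so that $0\le\lambda'-\mu\le\operatorname{err}(\lambda')$. A matching uses at most one edge at the node $U$. So using $\lambda'$ in place of $\mu$ raises each optimum of the contraction by an amount between 0 and $\operatorname{err}(\lambda')$. The bound follows from Lemma 2.2.

**The procedure Advance$(j)$**

**Input** *A state, of which the call makes its own copy. Let $U^0$ be its set $U$ if $j<J$, and let $U^0=V$ if $j=J$.*

**Output** *A list of potentials on $U^0$.*

0. If $j=J$, put $E'=E$. Otherwise build the substitute $E'$ of level $j$, and return the empty list if this fails. If $j=0$, return the lift of an exact potential of the contraction of $E'$.

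1. Call Advance$(j-1)$ on the current state. The *candidates* are the potentials it returns and the potential $\lambda$ of the state.

2. Apply Lemma 2.4 to each candidate, in the contraction of $E'$ for the current state. Let $\sigma$ be the least bound obtained, and let $\lambda'$ be the lift of the corresponding potential.

3. If $j<J$ or $\sigma=0$, extend $\lambda'$ to $U^0$ and add it to the list. If $\sigma=0$, return.

4. Make the transition with $\lambda'$ and $2\sigma$. If $j<J$ and $\lceil2D_j/D_{j-1}\rceil$ iterations have been made, return. Otherwise go to 1.

**End**

A call with $j<J$ also returns its list at once in each of the following cases.

- A graph that it has to solve or round is not critical.
- A transition would split an old part.
- A transition would bring the number of changes in the call's own transitions above $2D_j$. This is checked before the recursive calls of the transition are made.

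The whole algorithm first applies Lemma 2.4 to $G$ and the zero potential. If $\sigma=0$, it is finished. Otherwise it makes a transition from the trivial state and calls Advance$(J)$. Graphs with fewer than $40L$ nodes are solved by Edmonds' algorithm.

**Theorem 4.1.** *Let the orders be good, and let Advance$(j)$, $j<J$, be called on a correct state. If $0<\theta\le\delta$ and $[\theta,2\delta]$ contains at most $D_j$ events, then the list contains a potential of error at most $n^2\theta$.*

**Proof.** Put $\kappa=10Ln\theta$. For $j=0$ the statement follows from Lemma 3.4. Let $j>0$, and use induction. By Lemma 3.4, in each correct state of the call, the error of a potential in the contraction of $E'$ and the error of its lift differ by at most $\kappa$.

Consider an iteration that starts in a correct state with parameter $\delta_i$ and has $\sigma\ge\kappa$ and $\sigma>0$. Then $\operatorname{err}(\lambda')\le2\sigma$. If some candidate has error at most $x$, then $\sigma\le(x+\kappa)/n^4$, and so
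$$\sigma\le2x/n^4.\tag{5}$$
Taking $x=\delta_i/5$, we see that Lemma 3.1 applies. The next state is correct, and its parameter satisfies
$$10\sigma\le\delta_{i+1}\le10n\sigma,\qquad\delta_{i+1}\le\delta_i/4.$$

The interval $[\delta_{i+1},2\delta_i]$ contains more than $D_{j-1}$ events. Otherwise, by induction, (5) would hold with $x=n^2\delta_{i+1}$. This would give $\delta_{i+1}\le20\delta_{i+1}/n$, which is false.

As long as all iterations have $\sigma\ge\kappa$, these intervals lie in $[\theta,2\delta]$. No number belongs to more than two of them. By Lemma 3.3 there are at most $2D_j$ changes, so the call is not stopped early. Moreover, there are fewer than $2D_j/D_{j-1}$ such iterations.

Hence the call reaches an iteration that starts in a correct state and has $\sigma<\kappa$. There $\operatorname{err}(\lambda')\le2\kappa$, and the extension has error at most $4\kappa\le n^2\theta$. ∎

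**Theorem 4.2.** *For any orders, all states of Advance$(J)$ are correct, and if it returns, its output is exact. If the orders are good, it returns after at most $2N/D_{J-1}+1$ iterations and at most $2N$ changes.*

**Proof.** Here $E'=E$, so the discussion of one iteration above holds with $\kappa=0$. The correctness of the next state used only the candidate $\lambda$, and so does not depend on the orders. When $\sigma=0$, both $\lambda'$ and its extension are exact.

For good orders, every iteration but the last gives an interval with more than $D_{J-1}$ events. Each event lies in at most two of these intervals. ∎

If one of the two bounds in Theorem 4.2 is exceeded, we draw new orders and continue from the current state of level $J$. By Lemma 3.2 the expected number of such *attempts* is at most two.

## 5. Complexity

We begin with the earlier bounds. Edmonds [8] gave the first polynomial algorithm, and Gabow [10] and Lawler [16] implemented it in $O(n^3)$ operations. Better data structures led to $O(nm\log n)$ [14] and then to $O(n(m+n\log n))$ [11]. For integer costs bounded by $C$, scaling gives $\tilde O(m\sqrt n\log C)$ [13], [7], and matrix multiplication gives $\tilde O(Cn^{2.38})$ [5]. Long-standing bounds for real data have recently been broken for directed shortest paths [9], [15] and for some maximum flow problems [6]. We know of no such result for non-bipartite matching.

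We now count the operations of one attempt, leaving aside the recursive calls of the whole algorithm. The number of calls of level $j<J$ is
$$O(N/D_j)=\tilde O(n^{1+\gamma}/D_j).$$
So there are $\tilde O(n^{1/2+\gamma})$ substitutes, transitions and extensions. Each takes $\tilde O(n^{2+\gamma})$ operations.

A call of level $0<j<J$ has $O(n^\gamma)$ iterations with $O(n^\gamma)$ candidates each. One application of Lemma 2.4 costs $\tilde O(n^{3/2+\gamma}D_j)$. The total for the level is $\tilde O(n^{5/2+4\gamma})$. Level $J$ has $\tilde O(n^{3\gamma})$ iterations with $O(n^\gamma)$ candidates, each costing $\tilde O(n^{5/2})$. This gives the same bound.

At level 0 we first test by Lemma 2.3, with zero costs, that the contraction is critical. Throughout the attempt we maintain a structured optimum of its expanded graph with one part removed. The exact potential is obtained on a copy by one search, as in the proof of Lemma 2.3.

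Between two calls we update this graph by inserting and deleting nodes, and restore the optimum by (A). To delete a node we attach a new pendant node to it. The other edges at deleted nodes are discarded as soon as they belong neither to the matching nor to one of the odd circuits. To alter the edges at a part we delete it and insert it again.

A new entry of a block gets a new terminal of the Beneš network, and keeps it while its part is temporarily in $X$. A full network is replaced by one with twice as many terminals. Thus the total size of all networks is proportional, up to a logarithm, to the number of entries ever created.

The states of two consecutive calls of level 0 are connected by undoing some transitions and making others. Each transition is made once and undone at most once. By the limits imposed on the calls, all transitions together have $\tilde O(n^{1+\gamma})$ changes. Each change alters $O(1)$ parts and creates $O(1)$ entries. The sets $X$ account for $O(D_0)$ further parts per call.

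Including the initial graph, we therefore insert and delete $\tilde O(n^{1+\gamma})$ nodes. The graph always has $\tilde O(n^{3/2})$ nodes and edges, so the searches take $\tilde O(n^{5/2+\gamma})$ operations. Altogether an attempt costs $\tilde O(n^{5/2+4\gamma})$.

It remains to count the recursive calls. In them we keep only the cheapest of parallel edges. Put $\beta=5/2+5\gamma$, and let $n_i$ denote the numbers of nodes in the calls.

Each recursive call made at level $J$, in any attempt, unites $n_i$ sets into one, where $3\le n_i\le(n+1)/2$. So $\sum(n_i-1)\le n-1$, and for large $n$
$$\sum n_i^\beta\le\frac{3n}{2}\Bigl(\frac{n+1}{2}\Bigr)^{\beta-1}\le0.6\,n^\beta.$$

In a call of level $0<j<J$, the transitions have $\sum(n_i-1)\le2D_j$. There are also $O(n^\gamma)$ extensions, each on at most $2D_j+1$ nodes. In one attempt all these calls contribute
$$\sum n_i^\beta=\tilde O\bigl(n^{1+2\gamma}D_{J-1}^{\beta-1}\bigr)=\tilde O(n^{\beta-\gamma}).$$
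By induction on $n$, an exact potential is found in an expected number of $O(n^\beta)$ operations.

**Proof of Theorem 1.1.** Choose $k$ with $5\gamma\le\varepsilon$. Test by (C) that there is a perfect matching. Add a node $v_0$ joined to all nodes at cost zero. The new graph is critical, and we compute an exact potential $\lambda$ for it.

For this $\lambda$, the number $x=0$ is admissible in the proof of Lemma 2.4. Replace all positive coefficients of $F$ by 1, and find a minimum cost $v_0$-matching $M$ for the resulting small integer costs [13]. Then $F(M)=0$, while $F\ge0$ for every $v_0$-matching. By (1), $M$ is a minimum cost perfect matching of the given graph.

To have a worst case bound as well, run an $O(n^3)$ algorithm in alternate steps and stop when either finishes. Each operation on the data is an addition, a subtraction, a comparison, or a multiplication or division by an integer of size $n^{O(1)}$. After $O(n^3)$ such operations, every number is a linear combination of the costs with rational coefficients of polynomial size. Hence the algorithm is strongly polynomial. ∎

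## 6. Extensions to related problems

The bound $O(n^{5/2+\varepsilon})$ also holds for maximum weight matchings that need not be perfect. Take two copies of the graph with negated weights, and join each node to its copy at cost zero.

It also holds for finding a shortest path between two nodes in an undirected graph with real lengths and no negative circuit. The earlier strongly polynomial bound is $O(n(m+n\log n))$ [12].

To reduce this problem to ours, replace every node other than the two ends by two copies joined at cost zero. For a non-negative edge $uv$, join all copies of $u$ to all copies of $v$ at cost $c(uv)$. For a negative edge $uv$, take two new nodes joined at cost zero. Join the first to the copies of $u$ at cost $c(uv)$, and the second to the copies of $v$ at cost zero.

The negative edges form a forest, so the new graph has $O(n)$ nodes. Its perfect matchings correspond to a path between the two ends, together with disjoint circuits and doubled non-negative edges. These extra pieces have non-negative length, so a minimum cost perfect matching gives a shortest path.

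Three questions remain open. Our algorithm is randomized, and we have no deterministic version. It does not improve on [11] when $m\le n^{3/2}$. Finally, it covers uncapacitated $b$-matchings with $\sum b(v)=O(n)$, by copying nodes, but for large $b$ the method of Anstee [1] also needs a minimum cost circulation, which we have not accelerated.
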